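# Adaptive inertia of both signs gives the relaxed proximal point method a linear rate in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Mu and Peng asked how to choose the extrapolation stepsizes of the *inertial proximal point method* adaptively so that it clearly outperforms the *proximal point method* (PPM). We study this question for maximal monotone operators on $\Re^n$, $n\ge2$, with bounded proximal parameters and with relaxation allowed. With nonnegative stepsizes, no rule improves the worst-case residual of the PPM after three or more iterations, not even by a constant factor. With stepsizes of both signs, we construct a rule under which the residual of the $k$-th even iterate is at most $2R\cdot2^{-k/O(n2^n)}$, for every operator having a zero within a known distance $R$ of the initial point. No regularity is assumed, and the even subsequence is contractive with all solutions within distance $2R$ of the initial point. Only the extrapolation stepsizes are adaptive. The relaxation parameters are fixed in advance, and they are zero or very small. Finally, for fixed $n$ and adaptive relaxation, stepsizes confined to $[-a,b]$, $a,b\ge0$, allow polylogarithmic iteration complexity if and only if $a>0$ and $\max\{a,b\}>1$. All results assume exact arithmetic.

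## 1. Introduction

Let $T:\Re^n\rightrightarrows\Re^n$, $n\ge 2$, be maximal monotone with $T^{-1}(0)\neq\emptyset$. We are concerned with the problem

$$\text{find } x^*\in\Re^n \text{ such that } 0\in T(x^*). \tag{1}$$

Fix $\lambda>0$ and write $J_{\lambda T}=(I+\lambda T)^{-1}$. The *proximal point method* (PPM, [22]) iterates $x^{k+1}=J_{\lambda T}(x^k)$. Douglas–Rachford splitting and the alternating direction method of multipliers are instances of it [6]. We measure accuracy by the residual

$$r(x):=\|x-J_{\lambda T}(x)\|,$$

and $R$ always denotes a known upper bound on $\operatorname{dist}(x^0,T^{-1}(0))$. Gu and Yang [9] proved that the PPM satisfies

$$r(x^N)^2\le \frac{R^2}{N+1}\Big(\frac{N}{N+1}\Big)^N, \tag{2}$$

and that this bound is tight. A linear rate requires extra regularity, such as Lipschitz continuity of $T^{-1}$ at $0$ [22].

The usual way of trying to speed up the PPM is to add inertia [1] and relaxation [2, 6]. Starting from $x^{-1}=x^0$, the *relaxed inertial PPM* is

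$$\bar x^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\rho_k)\bar x^k+\rho_kJ_{\lambda_kT}(\bar x^k). \tag{3}$$

The case $\rho_k\equiv1$ is the *inertial PPM* (iPPM). Throughout, $\rho_k\in[0,2]$ and $\lambda_k\in[0,\lambda]$, with the convention $J_{0T}=I$. The upper bound on $\lambda_k$ keeps the comparison with the PPM fair. A *rule* is a deterministic way of choosing the parameters from $n$, $R$ and the iterates computed so far.

Alvarez and Attouch [1] proved convergence of the iPPM for nondecreasing $\alpha_k\in[0,\alpha]$ with $\alpha<1/3$. Mu and Peng [18] extrapolated at every second step only. This allowed any $\alpha_k\in[0,1]$ and made the even subsequence contractive with the solution set. They ended by asking for an adaptive choice of $\alpha_k$ that makes inertial type methods significantly faster than the PPM.

Several later results bear on this question. Online tuning and alternated inertia were studied in [10, 11]. The failure of inertia on spiralling trajectories was analysed in [21], and the benefit of negative momentum in games in [7]. Anchoring improves (2) to $r(x^N)=O(R/N)$ [13, 15], which is optimal when the dimension may grow with $N$ [20]; see also [12] for adaptive Anderson mixing. For convex minimization, relaxation schedules give a polynomial acceleration [24], and adaptive stepsizes give gradient descent a local, nearly linear rate under fourth-order growth [5]. Cutting plane methods converge linearly in fixed dimension [14, 16, 17, 19], but they choose their query points freely, whereas $\bar x^k$ must lie on the line through the last two iterates. As far as we know, no rate better than $O(1/N)$ was available for (3) on the whole class of maximal monotone operators on $\Re^n$.

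In this note we prove the following.

- If $\alpha_k\ge0$, the PPM is exactly worst-case optimal among all methods (3), for every $N\ge3$ (Theorem 1).
- If $\alpha_k$ may be any real number, then, with $\lambda_k\equiv\lambda$ and a suitable predetermined sequence $\{\rho_k\}$, an adaptive choice of $\alpha_k$ makes $r(x^{2k})$ decay linearly for every $T$. The even subsequence is contractive with the solutions within distance $2R$ of $x^0$ (Theorem 2).
- We determine which intervals of stepsizes allow polylogarithmic complexity in fixed dimension (Corollary 1). Enlarging the interval $[0,1]$ of [18] at one end never suffices. Enlarging it at both ends by any positive amount does.

Theorem 2 is a complexity result rather than a practical algorithm. Its rate constant is exponential in $n$, its stepsizes can be very large, and its relaxation parameters are not bounded away from zero. The proof makes (3) carry out the center of gravity method [14, 19]. The main new step is Lemma 1, whose compute-and-uncompute pattern is borrowed from reversible and bounded-register computation [3, 4].

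## 2. Limits of nonnegative and of small inertia

We write $v^k=x^k-x^{k-1}$. The operators in this section act on one or two coordinates and vanish on the others.

**Example 1 (A rotation)**
Identify $\Re^2$ with $\mathbb C$. Let $T(x)=\mathrm i\lambda^{-1}\tan(\varphi)\,x$ with $0<\varphi<\pi/2$, and let $|x^0|=R$. Then $J_{\lambda_kT}$ is multiplication by $\cos(\varphi_k)e^{-\mathrm i\varphi_k}$ for some $\varphi_k\in[0,\varphi]$, and $r(x)=|x|\sin\varphi$. The iteration (3) becomes

$$x^{k+1}=\zeta_k\bar x^k,\qquad \zeta_k=1+\rho_k\sin(\varphi_k)\,e^{-\mathrm i(\pi/2+\varphi_k)}. \tag{4}$$

The number $\zeta_k$ lies on the chord joining $1$ to $e^{-2\mathrm i\varphi_k}$. Hence

$$-2\varphi\le\arg\zeta_k\le0,\qquad |\zeta_k-1|\le2\sin\varphi,\qquad 0\le1-|\zeta_k|^2\le\sin^2\varphi. \tag{5}$$

**Theorem 1 (Nonnegative inertia cannot beat the PPM)**
*Let $N\ge3$ and take $\sin^2\varphi=1/(N+1)$ in Example 1. For all $\alpha_k\ge0$, $\rho_k\in[0,2]$ and $\lambda_k\in[0,\lambda]$, even if they are chosen with full knowledge of $T$,*

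$$\min_{0\le k\le N}r(x^k)^2\ge\frac{R^2}{N+1}\Big(\frac N{N+1}\Big)^N .$$

**Proof**
Note that $\varphi\le\pi/6$. Consider the convex cone $C=\{te^{-\mathrm i\psi}:t\ge0,\ 0\le\psi\le\pi/2+\varphi\}$, and call $\psi$ the angle of a nonzero element. Let $d_k$ be the distance from $0$ to the ray $x^k+\Re_+v^k$. We show by induction that

$$d_k\ge R\cos^k\varphi\qquad\text{and}\qquad v^k/x^k\in C .$$

Both claims hold for $k=0$ because $v^0=0$. Assume that they hold for $k$.

The number $\bar x^k/x^k=1+\alpha_kv^k/x^k$ is a nonzero element of $C$. If $v^k\neq0$, its angle is at most that of $v^k/x^k$. Therefore $v^k/\bar x^k\in C$. By (4), also $\zeta_k-1\in C$.

Since $v^{k+1}=\alpha_kv^k+(\zeta_k-1)\bar x^k$, each point of the ray $x^{k+1}+\Re_+v^{k+1}$ has the form $\bar x^k(1+u)$, where $u$ is a nonnegative combination of $v^k/\bar x^k$ and $\zeta_k-1$. For $u\in C$ of angle $\psi$, the distance from $0$ to $1+\Re_+u$ is $1$ if $\psi\le\pi/2$ and $\sin\psi$ otherwise. This distance is nonincreasing in $\psi$ and is at least $\cos\varphi$. The angle of a nonnegative combination is at most the largest angle of its nonzero terms. Hence

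$$d_{k+1}\ge\min\{\operatorname{dist}(0,\bar x^k+\Re_+v^k),\ |\bar x^k|\cos\varphi\}\ge d_k\cos\varphi .$$

Next, $v^{k+1}/\bar x^k\in C$. By (5), the number $v^{k+1}/x^{k+1}$ is therefore zero or has argument in $[-\pi/2-\varphi,\,2\varphi]$. It also equals $1-x^k/x^{k+1}$, and $x^k/x^{k+1}$ has argument in $[0,\pi/2+3\varphi]\subseteq[0,\pi]$. So the imaginary part of $v^{k+1}/x^{k+1}$ is nonpositive, and $v^{k+1}/x^{k+1}\in C$. This completes the induction.

Finally, $r(x^k)\ge d_k\sin\varphi\ge R\sin\varphi\cos^N\varphi$ for $k\le N$. $\square$

This lower bound coincides with (2). The next two examples show that negative stepsizes of small modulus are not enough for a linear rate either.

**Example 2 ($|\alpha_k|\le q<1$)**
In Example 1 let $R=1$ and $s=\sin\varphi$, with $s^2=(1-q)^3/(274N)$. Then $s\le(1-q)/8$. Suppose that $|x^j|\le2$ for all $j\le k$, where $k<N$. By (5),

$$|v^{j+1}|\le q|v^j|+2s(2+|v^j|),$$

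so $|v^j|\le8s/(1-q)\le1$ and $|\bar x^j|\le3$ for $j\le k$. Put $\Delta_j=|x^j|^2-|x^{j-1}|^2$. The identity $|\bar x^j|^2=|x^j|^2+\alpha_j\Delta_j+\alpha_j(1+\alpha_j)|v^j|^2$ and (5) give

$$|\Delta_{j+1}|\le q|\Delta_j|+137s^2/(1-q)^2 .$$

Thus $|\Delta_j|\le1/(2N)$ for $j\le k+1$. By induction $|x^k|^2\in[1/2,3/2]$ for all $k\le N$, and so $r(x^k)^2\ge(1-q)^3/(548N)$.

**Example 3 ($|\alpha_k|\le1$)**
Let $x^0=0$ and $T=(\gamma/\lambda)\partial f$, where $f(x)=|x_1-c|$. Then $r(x)=\min\{\gamma,|x_1-c|\}$ and $\|x^{k+1}-\bar x^k\|\le2\gamma$. Take $c=R$.

(a) If $|\alpha_k|\le1$, then $\|v^k\|\le2k\gamma$ and $\|x^k\|\le k(k+1)\gamma$. With $\gamma=R/(N+1)^2$ we get $r(x^k)=\gamma$ for all $k\le N$.

(b) Suppose that $-1\le\alpha_k\le b$, where $0\le b<1$, and put $E_k=\max\{\|x^k\|,\|x^{k-1}\|\}+\frac b{1-b}\|v^k\|$. Treating $\alpha_k\le0$ and $\alpha_k>0$ separately gives $E_{k+1}\le E_k+2\gamma/(1-b)$. With $\gamma=(1-b)R/(2N+1)$ we again get $r(x^k)=\gamma$ for all $k\le N$.

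The last example is the standard bisection bound.

**Example 4 (Arbitrary rules)**
Fix a rule and use the operator of Example 3 with $\gamma=9^{-N-1}R$. We choose $c$ by maintaining an interval, initially $[0,R]$. Each time one of the points $x^0,\bar x^0,\dots,\bar x^{N-1},x^N$ is produced, keep the outer third of the interval that is farther from the first coordinate of that point. The distance to this third is at least $9^{-N}R/6\ge\gamma$. All $c$ in the final interval therefore generate the same iterates, and $r(x^k)=\gamma$ for $k\le N$. So no rule has a worst-case rate better than linear.

We add two remarks, both based on Example 1 with $\lambda_k\equiv\lambda$.

(i) The scheme of [18], in which $\rho_k\equiv1$ and $\alpha_k=0$ for even $k$, gains nothing in the worst case from negative stepsizes. Indeed, $\zeta=\cos(\varphi)e^{-\mathrm i\varphi}$ is the point nearest to $0$ on the line through $1$ and $\zeta$. Hence $|x^k|\ge R\cos^k\varphi$ for all real stepsizes.

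(ii) Adaptivity is necessary for a linear rate. If all parameters are fixed in advance, then $x^N=P(w)x^0$, where $w=e^{-2\mathrm i\varphi}$ and $P$ is a real polynomial of degree at most $N$ with $P(1)=1$. Bernstein's inequality, applied to $(1-w)P(w)/2$ at $w=1$, gives $\sup_\varphi r(x^N)\ge R/(2N+2)$.

## 3. A linearly convergent inertial method with alternating steps

We treat two settings together. In each, the parameters other than $\alpha_k$ are given by a sequence $\theta_k\in[0,1]$.

**(A)** $T$ is any maximal monotone operator and $(\rho_k,\lambda_k)=(\theta_k,\lambda)$. Put $G=G_\theta=I-J_{\lambda T}$.

**(B)** $T:\Re^n\to\Re^n$ is monotone and $(1/\lambda)$-Lipschitz, and $(\rho_k,\lambda_k)=(1,\theta_k\lambda)$. Put $G=\lambda T$ and $G_\theta=G\circ J_{\theta\lambda T}$.

Setting (A) uses a single resolvent, and setting (B) uses no relaxation. In both, (3) reads

$$x^{k+1}=\bar x^k-\theta_kG_{\theta_k}(\bar x^k).$$

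The map $G$ is monotone and 1-Lipschitz, it has the same zeros as $T$, and

$$r(y)\le\|G(y)\|,\qquad \|G_\theta(y)-G(y)\|\le\theta\|G(y)\|. \tag{6}$$

In (B), these inequalities follow from $y=J_{\theta\lambda T}(y+\theta G(y))$ and nonexpansiveness of the resolvent.

For even $k$ we call $x^k$ the *anchor* and $x^{k-1}$ the *working point*. The method runs in stages, and the anchor changes at most once per stage. To describe a stage, we put the origin at the anchor and take $R$ as the unit of length. This preserves the iteration and the properties of $G$ listed above. We assume that $G$ has a zero in the closed unit ball $B$, so that

$$\|G(y)\|\le1+\|y\|. \tag{7}$$

Let $k$ be even. The two iterations with

$$(\alpha_k,\theta_k)=(-\sigma,\theta),\qquad(\alpha_{k+1},\theta_{k+1})=(-1,0) \tag{8}$$

keep the anchor and replace the working point $z$ by $\sigma z-\theta G_\theta(\sigma z)$. We call this pair of iterations the *move* $M(\sigma,\theta)$. If $\theta>0$, the iterates reveal $G_\theta(\sigma z)$. If we take $\alpha_{k+1}=0$ in place of $-1$, the new working point becomes the anchor.

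Let $0<\delta\le1/100$ and put $\delta_j=\delta^{8^{n-j}}$ for $0\le j\le n$, so that $\delta_{j-1}=\delta_j^8$. A *frame* of length $m\le n$ is a list of pairs $(y_j,g_j)$, $1\le j\le m$, such that

$$y_j\in S_{j-1}\cap B,\qquad\|g_j-G(y_j)\|\le\delta_j^3,\qquad\operatorname{dist}(g_j,S_{j-1})\ge\delta, \tag{9}$$

where $S_0=\{0\}$ and $S_j=\operatorname{span}\{g_1,\dots,g_j\}$. By (7), $\|g_j\|\le3$.

The next lemma shows that moves can add a prescribed combination of the $g_j$ to the working point. To add a multiple of $g_j$, we first shrink the working point so much that it barely affects any evaluation of $G$. We then carry it to $y_j$, take a tiny step there, carry it back, and undo the shrinking.

**Lemma 1 (Translations by inertial steps)**
*Consider a frame of length $m$. Let $0\le j\le m$, and let $w\in S_j$ with $\|w\|\le2$. There is a sequence of $3(2^j-1)$ moves, computable from $w$ and the frame, which takes every working point $z$ with $\|z\|\le2$ to within $\delta_j$ of $z+w$. The values of $\theta$ in these moves depend only on $j$, $n$ and $\delta$, and all values of $\sigma$ satisfy $|\sigma|\le1/\delta_0$.*

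**Proof**
We use induction on $j$. For $j=0$ we have $w=0$ and no move is needed. Let $j\ge1$ and $d=\delta_j$. Write $w=w'+cg_j$ with $w'\in S_{j-1}$. By (9), $|c|\le2/\delta\le2/d$, and hence $\|w'\|\le8/d$. Put $c'=c$ if $|c|\ge d^2$, and $c'=d^2$ otherwise. Set $\sigma=-d^5/c'$. Then

$$|c'-c|\le2d^2,\qquad|c'|\le2/d,\qquad d^6/2\le|\sigma|\le d^3 .$$

Perform the following five operations.

1. Apply $M(\sigma,0)$. This gives $z_1=\sigma z$, with $\|z_1\|\le2d^3$.

2. Translate by $y_j\in S_{j-1}$, using the induction hypothesis. This gives $z_2=\sigma z+y_j+e_1$ with $\|e_1\|\le d^8$.

3. Apply $M(1,d^5)$. Since $\sigma c'=-d^5$, this gives $z_3=z_2+\sigma c'(g_j+\xi)$, where $\xi=G_{d^5}(z_2)-g_j$. By (6), (7) and (9),
$$\|\xi\|\le3d^5+\|z_2-y_j\|+d^3\le4d^3 .$$
In particular $\|z_3\|\le2$.

4. Translate by $\sigma w'-y_j\in S_{j-1}$, whose norm is at most $1+8d^2\le2$. This gives
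$$z_4=\sigma(z+w'+c'g_j+c'\xi)+e_1+e_2,\qquad\|e_2\|\le d^8 .$$

5. Apply $M(1/\sigma,0)$. This gives $z_5=z_4/\sigma$.

The final error satisfies

$$\|z_5-z-w\|\le|c'-c|\,\|g_j\|+|c'|\,\|\xi\|+\frac{2d^8}{|\sigma|}\le6d^2+8d^2+4d^2\le d .$$

The number of moves is $2\cdot3(2^{j-1}-1)+3=3(2^j-1)$. The three new values of $\theta$ are $0$, $d^5$ and $0$. The three new scaling factors are at most $2d^{-6}\le1/\delta_0$ in modulus. $\square$

Given a frame of length $m$ and a point $y\in S_m\cap B$, the *probe at $y$* consists of $M(0,0)$, the translation by $y$ from Lemma 1 with $j=m$, and $M(1,\delta_m)$. Let $g$ be the vector revealed by the last move, and let $z$ be the final working point. Lemma 1, (6) and (7) give

$$\|g-G(y)\|\le4\delta_m,\qquad\|g\|\le3,\qquad\|z-y\|\le4\delta_m. \tag{10}$$

The pattern of the values $\theta$ in a probe depends on $m$. To remove this dependence, we embed each probe in a *round*, which runs through the patterns for $m=0,1,\dots,n$ in turn. The pattern matching the current frame is used for the probe. In the other patterns we take $\sigma=0$ and ignore the outcome. Every round then has the same sequence $\theta_k$ and at most $12\cdot2^n$ iterations.

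**A stage with tolerance $\varepsilon\in(0,1/2]$.** Set

$$\mu=\varepsilon/10,\qquad\delta=\mu^{10},\qquad Q=\lceil3n\ln(1/\delta)\rceil .$$

Start with the empty frame and $K_0=B$. Let $S$ denote the span of the vectors $g_j$ in the current frame, and $P_S$ the orthogonal projection onto $S$.

1. For $i=0,\dots,Q-1$, probe at the centroid $u_i$ of $K_i$ and obtain $g$. If $\operatorname{dist}(g,S)\ge\delta$, append $(u_i,g)$ to the frame and update $S$. Then set
$$h_i=P_Sg+\mu u_i,\qquad K_{i+1}=\{u\in K_i:\langle h_i,u-u_i\rangle\le0\}.$$

2. Probe once more at a point $u_i$ for which $\|h_i\|$ is smallest. If the resulting working point $z$ satisfies $\|z\|\ge2\mu$, make it the anchor. Otherwise keep the anchor.

We shall use Grünbaum's theorem [8]: a hyperplane through the centroid of a convex body leaves at least the fraction $1/e$ of the volume on each side.

**Lemma 2 (Accuracy and contractive property of a stage)**
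*The stage is well defined and takes at most $D\log_2(1/\varepsilon)$ iterations, where $D=1200\,n2^n$. Its sequence $\theta_k$ depends only on $n$ and $\varepsilon$. The anchor $x^+$ at the end of the stage satisfies $\|G(x^+)\|\le\varepsilon$ and*

$$\|x^+-x^*\|^2\le\|x^*\|^2-\tfrac12\|x^+\|^2\qquad\text{for all }x^*\in T^{-1}(0)\text{ with }\|x^*\|\le2. \tag{11}$$

**Proof**
By induction, $K_i$ is a convex body obtained by cutting $B$ with half-spaces whose normals lie in $S$. It is therefore invariant under reflection in $S$, and $u_i\in S\cap B$. So each probe is admissible, and $h_i\in S$. If a pair is appended to a frame of length $m$, then $m<n$, and (9) is preserved by (10) because $4\delta_m\le\delta_{m+1}^3$. The stage has $Q+1\le92\,n\log_2(1/\varepsilon)$ rounds. This proves the first two assertions.

The map $H=G+\mu I$ is $\mu$-strongly monotone and 2-Lipschitz, so it has a unique zero $p$. Since $G(p)=-\mu p$, monotonicity gives

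$$\langle p,p-x^*\rangle\le0\qquad\text{for all }x^*\in T^{-1}(0). \tag{12}$$

Taking $x^*\in B$ yields $\|p\|\le1$ and $\|G(p)\|\le\mu$. By (10) and the test in step 1, we have $\|h_i-H(u_i)\|\le5\delta$ and $\|h_i\|\le4$.

Suppose that $\|u_i-p\|\ge\mu^4$ for all $i<Q$. For every $u$ in the set $p+\delta(B-p)\subseteq B$ we then have

$$\langle h_i,u-u_i\rangle\le\langle h_i,u-p\rangle-\langle H(u_i),u_i-p\rangle+10\delta\le18\delta-\mu^9<0,$$

because $\mu\le1/20$. Hence all $h_i$ are nonzero and $K_Q$ contains this set. Grünbaum's theorem now gives

$$\delta^n\le(1-1/e)^Q<e^{-Q/3}\le\delta^n,$$

which is a contradiction.

So $\|u_i-p\|<\mu^4$ for some $i$, and for this $i$ we have $\|h_i\|\le2\mu^4+5\delta$. The point $u$ selected in step 2 therefore satisfies $\|H(u)\|\le2\mu^4+10\delta\le3\mu^4$. Strong monotonicity gives $\|u-p\|\le3\mu^3$. With (10), we obtain

$$\|z-p\|\le4\mu^3,\qquad\|G(z)\|\le2\mu .$$

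If $\|z\|<2\mu$, then $x^+=0$. In this case (11) is trivial, and $\|G(0)\|\le4\mu\le\varepsilon$.

If $\|z\|\ge2\mu$, then $x^+=z$. For every solution $x^*$ with $\|x^*\|\le2$, inequality (12) gives

$$\langle z,z-x^*\rangle=\langle p,p-x^*\rangle+\langle z-p,z+p-x^*\rangle\le20\mu^3\le\tfrac14\|z\|^2 .$$

Now (11) follows from $\|z-x^*\|^2=\|x^*\|^2-\|z\|^2+2\langle z,z-x^*\rangle$. $\square$

The last step treats $z$ as a long proximal step with small relative error, in the spirit of [23]. We now return to the original coordinates and state the main result.

**Theorem 2 (Contraction, convergence and linear rate)**
*For each $n$ there is a sequence $\{\theta_k\}\subset[0,1]$, depending only on $n$, and a rule for choosing $\alpha_k\in\Re$ with the following properties. Let $T$ be as in (A) or (B), let $\operatorname{dist}(x^0,T^{-1}(0))\le R$, and let $\{x^k\}$ be generated by (3).*

*(i) For every $x^*\in T^{-1}(0)$ with $\|x^*-x^0\|\le2R$ and every $k\ge0$,*

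$$\|x^{2k+2}-x^*\|^2\le\|x^{2k}-x^*\|^2-\tfrac12\|x^{2k+2}-x^{2k}\|^2. \tag{13}$$

*Moreover, $\operatorname{dist}(x^{2k},T^{-1}(0))$ is nonincreasing.*

*(ii) For every $k\ge0$,*

$$r(x^{2k})\le2R\cdot2^{-k/(2400\,n2^n)}. \tag{14}$$

*(iii) The sequence $\{x^{2k}\}$ converges to a solution of (1).*

**Proof**
Run stages $s=0,1,2,\dots$ with tolerances $\varepsilon_s=2^{-2^s}$. By Lemma 2, the sequence $\{\theta_k\}$ depends only on $n$.

(i) Let $\hat x$ be the projection of $x^0$ onto the closed convex set $T^{-1}(0)$. Suppose that (13) holds up to the start of some stage. Then the anchor is within $R$ of $\hat x$, so Lemma 2 applies. The anchor is also within $2R$ of every $x^*$ considered in (13). During the stage the even iterate changes at most once, and (11) is exactly (13) for that change. So (13) holds for all $k$ by induction.

The projection of $x^{2k}$ onto $T^{-1}(0)$ lies within $\|x^{2k}-\hat x\|\le R$ of $\hat x$, and hence within $2R$ of $x^0$. Using it as $x^*$ in (13) proves the second assertion.

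(ii) Suppose that $x^{2k}$ belongs to stage $s\ge1$. It equals the final anchor of stage $s-1$ or of stage $s$, so $r(x^{2k})\le R\,2^{-2^{s-1}}$. Also $2k\le D(1+2+\dots+2^s)<D2^{s+1}$, which gives $2^{s-1}>k/(2D)$. This proves (14). In stage $0$, (14) follows from $r(x^{2k})\le R$ and $2k\le D$.

(iii) The even iterates lie within $R$ of $\hat x$, so they have a cluster point $x^\star$ within $2R$ of $x^0$. By (ii) and continuity of $r$, this point is a solution. By (i), $\|x^{2k}-x^\star\|$ is nonincreasing, so it tends to zero. $\square$

By Example 4, the resulting complexity $O(n2^n\log(1/\varepsilon))$ has the optimal dependence on $\varepsilon$. The odd iterates are trial points and need not converge.

The stepsizes in Theorem 2 are unbounded. The next lemma replaces them by bounded ones, at the cost of additional iterations that do not evaluate the resolvent.

**Lemma 3 (Large stepsizes from bounded ones)**
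*Let $a>0$, $b\ge0$ and $\max\{a,b\}>1$. An iteration of (3) with any real stepsize $\alpha$ can be reproduced exactly by $O(\log(2+|\alpha|))$ iterations with stepsizes in $[-a,b]$. All but the last of these have $\rho_k=0$. The implied constant depends only on $a$ and $b$.*

**Proof**
We may assume that $\alpha\ne0$. Put $\eta=-\alpha/a$. An iteration with $\rho_k=0$ maps the state $(x,v)=(x^k,v^k)$ to $(x+\alpha_kv,\alpha_kv)$. It suffices to reach the state $(x,\eta v)$ by such iterations. One further iteration, with stepsize $-a$ and the original $\rho_k$ and $\lambda_k$, then produces the required pair of consecutive iterates.

Choose $q\in[-a,b]$ with $|q|>1$. Let $\ell\ge0$ be the least even integer with $aq^\ell\ge\max\{2,|\eta|\}$. For $0<t\le aq^\ell$, consider the block made of one stepsize $-t/q^\ell\in[-a,0)$ followed by $\ell$ stepsizes equal to $q$. This block maps $(x,v)$ to $(x+\kappa v',v')$, where $v'=-tv$ and

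$$\kappa=(1+q+\dots+q^\ell)/q^\ell$$

does not depend on $t$.

If $\eta>0$, use two blocks with $t=\eta$ and $t=1$. The successive values of $v'$ are $-\eta v$ and $\eta v$. If $\eta<0$, use three blocks with $t=|\eta|$, $t=2$ and $t=1/2$. The successive values are $\eta v$, $-2\eta v$ and $\eta v$. In both cases the values sum to zero, so the final state is $(x,\eta v)$. $\square$

For $a,b\ge0$, let $N_{a,b}(\varepsilon)$ be the least $N$ with the following property: some rule choosing $\alpha_k\in[-a,b]$, $\rho_k\in[0,2]$ and $\lambda_k\in[0,\lambda]$ guarantees $\min_{k\le N}r(x^k)\le\varepsilon R$ for all maximal monotone $T$ on $\Re^n$ and all $x^0$ with $\operatorname{dist}(x^0,T^{-1}(0))\le R$.

**Corollary 1 (Complexity and the range of the stepsizes)**
*Fix $n\ge2$ and $a,b\ge0$, and let $\varepsilon\to0$.*

*(i) If $a=0$ or $\max\{a,b\}<1$, then $N_{a,b}(\varepsilon)=\Theta(\varepsilon^{-2})$.*

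*(ii) If $a=1$ and $b<1$, then $N_{a,b}(\varepsilon)=\Theta(\varepsilon^{-1})$.*

*(iii) If $0<a\le1$ and $b=1$, then $N_{a,b}(\varepsilon)=\Omega(\varepsilon^{-1/2})$.*

*(iv) If $a>0$ and $\max\{a,b\}>1$, then $N_{a,b}(\varepsilon)=O(\log^2(1/\varepsilon))$, and $O(\log(1/\varepsilon))$ resolvent evaluations suffice.*

*In particular, the complexity is polylogarithmic if and only if $a>0$ and $\max\{a,b\}>1$.*

**Proof**
Part (i) follows from (2), Theorem 1 and Example 2. The lower bounds in (ii) and (iii) are given by Example 3.

For the upper bound in (ii), consider the Halpern iteration

$$z_0=x^0,\qquad z_j=\tfrac1{j+1}x^0+\tfrac j{j+1}(2J_{\lambda T}-I)(z_{j-1}).$$

It satisfies $r(z_j)\le R/(j+1)$ [15]. It is realized by (3) with $\lambda_k\equiv\lambda$, $(\alpha_{2j},\rho_{2j})=(-j/(j+1),2)$ and $(\alpha_{2j+1},\rho_{2j+1})=(-1,0)$, since then $\bar x^{2j}=z_j$. Taking $\rho_{2j}=0$ at the last step makes $z_j$ an iterate.

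For (iv), run one stage with tolerance $\varepsilon$ in setting (A). It has $O(\log(1/\varepsilon))$ iterations, and its stepsizes satisfy $|\alpha_k|\le1/\delta_0$, where $\ln(1/\delta_0)=10\cdot8^n\ln(10/\varepsilon)$. Apply Lemma 3 to each iteration. $\square$

## 4. Concluding remarks

For the relaxed inertial scheme (3), the worst-case answer to the question in [18] depends on the range of the stepsizes. With nonnegative extrapolation, no amount of tuning improves on the PPM. With extrapolation of both signs and a suitable fixed relaxation sequence, one adaptive scalar per iteration gives a linear residual rate for every solvable maximal monotone inclusion in $\Re^n$. The even subsequence remains contractive in the sense of (13).

Three questions remain open. First, our construction relies on vanishing and very small values of $\theta_k$. We do not know whether signed stepsizes can give a linear rate when $\rho_k\equiv1$ and $\lambda_k\equiv\lambda$. Second, we do not know whether the factor $2^n$ in (14) can be replaced by a polynomial in $n$. Such an improvement, together with a numerically stable substitute for Lemma 1, would be needed for practical use. Third, the exact order of complexity in case (iii) of Corollary 1 is not determined.

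## REFERENCES

1. F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.*, 9:3–11, 2001.
2. H. Attouch and A. Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.*, 184:243–287, 2020.
3. M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21:54–58, 1992.
4. C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Develop.*, 17:525–532, 1973.
5. D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *arXiv:2409.19791*, 2024.
6. J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55:293–318, 1992.
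7. G. Gidel et al. Negative momentum for improved game dynamics. In *AISTATS*, 2019.
8. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.
9. G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.*, 30:1905–1921, 2020.
10. F. Iutzeler and J. M. Hendrickx. A generic online acceleration scheme for optimization algorithms via relaxation and inertia. *Optim. Methods Softw.*, 34:383–405, 2019.
11. F. Iutzeler and J. Malick. On the proximal gradient algorithm with alternated inertia. *J. Optim. Theory Appl.*, 176:688–710, 2018.
12. Z. Jia, Y. Shehu, and Y. Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. *arXiv:2607.24643*, 2026.
13. D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 190:57–87, 2021.
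14. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 6:286–290, 1965.
15. F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 15:405–418, 2021.
16. H.-J. Lüthi. On the solution of variational inequalities by the ellipsoid method. *Math. Oper. Res.*, 10:515–522, 1985.
17. T. L. Magnanti and G. Perakis. A unifying geometric solution framework and complexity analysis for variational inequalities. *Math. Program.*, 71:327–351, 1995.
18. Z. Mu and Y. Peng. A note on the inertial proximal point method. *Stat. Optim. Inf. Comput.*, 3:241–248, 2015.
19. D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 12:395–398, 1965.
20. J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *ICML*, 2022.
21. C. Poon and J. Liang. Geometry of first-order methods and adaptive acceleration. *arXiv:2003.03910*, 2020.
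22. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14:877–898, 1976.
23. M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7:323–345, 1999.
24. B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. *arXiv:2410.08890*, 2024.
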